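# Rerouting Overflow in $\tilde O(\epsilon^{-1/2})$ Steps using Rescaled Electrical Flows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose an affine subspace of $\mathbf R^m$ meets the cube $[-1,1]^m$. We give an algorithm which finds a point of the subspace whose total overflow, or $\ell_1$ distance to the cube, is at most $\epsilon m$. It uses $O(\epsilon^{-1/2}\log(1/\epsilon))$ weighted least squares projections, independently of $m$ and of the subspace. The accelerated alternating projections of Lee, Rao and Srivastava use $O(1/\epsilon)$. The same rate holds for separable Lipschitz convex objectives, with error measured against the best point of the subspace in the cube.

Both exponents are optimal for deterministic algorithms that see a general subspace only through projections, once $m$ is large enough. Unweighted projections require $\Omega(1/\epsilon)$ queries, and arbitrary diagonal weights require $\Omega(\epsilon^{-1/2})$.

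In a graph the projections are electrical flows. For polynomially bounded integer edge weights we obtain a randomized algorithm for $(1-\epsilon)$-approximate densest subgraph with depth $\tilde O(\epsilon^{-1/2})$ and work $\tilde O(m\epsilon^{-1/2})$. In an undirected graph with total capacity $W$ and maximum flow value $F$, we find an approximately maximum flow and minimum cut with $\tilde O(\sqrt{W/(\epsilon F)})$ electrical flows. For the flow alone, $\tilde O(1/\sqrt{\epsilon\Phi})$ suffice when the graph has conductance $\Phi$.

**Keywords:** maximum flow, electrical flow, diagonal preconditioning, densest subgraph, oracle complexity

## 1. INTRODUCTION

Finding a feasible flow of a given value means finding a point common to an affine subspace and a box. Many other linear programs have the same form. Lee, Rao and Srivastava [LRS13] attacked it by repeatedly clipping the overflow and rerouting it electrically, with Nesterov's acceleration. After $T$ projections, their point has total overflow $O(m/T)$ with respect to the cube $[-1,1]^m$. The resistances never change. They closed by asking whether a diagonal scaling, perhaps updated multiplicatively, could give faster convergence.

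In this paper we determine what diagonal scaling is worth for this problem, up to a logarithmic factor. Consider the following procedure. Give each edge a conductance equal to its residual capacity plus a small constant $\mu$. Keep these conductances for about $\mu^{-1/2}$ steps, each made of a nonlinear operation on the individual edges and one electrical flow. Then reset the conductances and start again.

We show that $O(\log(1/\mu))$ such phases bring the total overflow down to $O(\mu m)$, for every affine subspace that meets the cube (Theorem 4). Thus the error after $T$ projections falls from $m/T$ to $m/T^2$, up to logarithms. The same rate holds for any sum of Lipschitz convex functions of the coordinates, measured against points of the cube (Theorem 5). Examples are least absolute deviations and the hinge loss.

The analysis rests on one observation. The speed of a first-order method is usually governed by the range of the second derivative of the objective. With rescaling, it is governed by the range of the slopes of the *secants of the derivative through a single point* (Theorem 3). This can be much smaller. For $-\log a$ on $[\mu,1]$, the first range is $\mu^{-2}$ and the second is $\mu^{-1}$.

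We also prove lower bounds for deterministic algorithms that access a general subspace through projections (Theorem 9). When $m$ is at least a constant times $T^4$, any $T$ unweighted projections can be forced to leave overflow $\Omega(m/T)$, and any $T$ weighted projections $\Omega(m/T^2)$. So the method of [LRS13] is optimal among those that do not reweight, and ours is nearly optimal among those that do.

The method converges linearly to the solution of a smoothed problem, so we can use pointwise properties of that solution such as the maximum principle. This has the following consequences for graphs with polynomially bounded integer capacities.

- In an undirected graph, $\tilde O(\sqrt{W/(\epsilon F)})$ electrical flows give a $(1-\epsilon)$-approximately maximum flow and a $(1+\epsilon)$-approximately minimum cut. The count in [LRS13] is $\frac1\epsilon\sqrt{W/F}$. The same routine gives a $(k,\delta)$ blocking flow with $\tilde O(\sqrt{k/\delta})$ electrical flows, in place of $\tilde O(k^{1/2}\delta^{-3/4})$. With conductance $\Phi$, it gives an approximately maximum flow with $\tilde O(1/\sqrt{\epsilon\Phi})$ of them (Theorem 6).
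- In a directed unit capacity graph, $\tilde O(m^{1/3})$ electrical flows and augmenting paths give an exact maximum flow (Theorem 7).
- In every undirected graph, a $(1-\epsilon)$-approximate densest subgraph can be found in depth $\tilde O(\epsilon^{-1/2})$ and work $\tilde O(m\epsilon^{-1/2})$ (Theorem 8).

### 1.1 Related Work

The best published dimension-independent rate that we know for the overflow problem is the $O(1/\epsilon)$ of [Nes05, LRS13]. It is optimal for first-order methods on bilinear saddle point problems [OX21]. Standard bounds for methods that reweight depend polynomially on the dimension. They are about $m^{1/3}$ solves at low accuracy [CKM+11, EV19] and about $\sqrt{\mathrm{rank}}$ at high accuracy [LS19]. For matrix games involving a simplex, which are normalized differently, $\tilde O(\epsilon^{-2/3})$ matrix-vector products suffice [KOS26].

Mądry [Mad13] computed unit capacity maximum flows with $\tilde O(m^{3/7})$ electrical flows. Kathuria, Liu and Sidford [KLS20] reached $m^{1/3+o(1)}$ iterations using a stronger primitive, mixed $\ell_2$-$\ell_p$ flows. Maximum flow can now be solved in almost-linear time [CKL+22], and a recent preprint gives near-linear time [Wic26]. Our graph results improve iteration counts and parallel depth, and do not improve sequential time.

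Approximate undirected maximum flow has depth $\tilde O(1/\epsilon)$ and work $\tilde O(m/\epsilon)$ on all graphs [She17, AKL+24, GKZ25]. Theorem 6 is faster when the flow paths are much shorter than $1/\epsilon$ on average, or when $\Phi\gg\epsilon$. For densest subgraph, the number of nearly linear work iterations went from $\tilde O(1/\epsilon^2)$ [BGM14] to $\tilde O(1/\epsilon)$ [BSW19, NE24].

The work closest to ours in technique is that of Wice [Wic26]. From it we take two ideas: measuring progress by a symmetrized Bregman divergence, and keeping one preconditioner for a whole long step. That algorithm uses sequential coordinate steps along the cuts of a congestion approximator.

Our inner loop is Peaceman–Rachford splitting [LM79] with Halpern's averaging [Lie21]. The same combination, with restarts, is used in the solver of [CSY+24]. Splitting is applied to barrier problems in [LMYZ21], and the choice of a fixed metric for it is studied in [GB17]. What we add is the rescaling rule and its analysis by secants. The lower bounds use a resisting oracle [NY83] and the vertex argument of Beck and Fiala [BF81].

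## 2. PRELIMINARIES AND NOTATION

### 2.1 Cuts, Flows and Overflow

We write $a_+=\max(a,0)$. Given capacities $c\in\mathbf R^m_{>0}$, let

$$W=\sum_e c_e,\qquad \mathsf{over}(x)=\sum_e(|x_e|-c_e)_+,\qquad \mathcal E(x)=\sum_e x_e^2/c_e .$$

A vector $z$ is *feasible* if $\mathsf{over}(z)=0$. In that case $\mathcal E(z)\le\|z\|_1\le W$.

Graphs are connected, with $n\ge2$ vertices and $m\le\mathrm{poly}(n)$ edges. In statements about graphs, capacities are integers in $[1,\mathrm{poly}(n)]$ and error parameters are at least $1/\mathrm{poly}(n)$. The notation $\tilde O$ then hides powers of $\log n$, and algorithms succeed with high probability.

Orient the edges, and define the incidence matrix by $(Bp)_e=p_u-p_v$ for $e=(u,v)$. An *$st$-flow* is a vector $f$ such that $B^Tf$ vanishes outside $\{s,t\}$. Its value is $\mathsf{val}(f)=\langle B\chi_s,f\rangle$, where $\chi_s$ is the indicator of $s$. The largest value of a feasible $st$-flow is $F$.

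We write $\partial S$ for the edges leaving $S$, $E(S)$ for the edges inside it, and $\mathrm{vol}(S)$ for the sum of its weighted degrees. The *conductance* $\Phi$ is the least $c(\partial S)/\mathrm{vol}(S)$ over nonempty $S$ with $\mathrm{vol}(S)\le W$.

### 2.2 Weighted Projections and Laplacian Solvers

Let $\mathcal S=b+\mathcal L$, where $\mathcal L$ is a linear subspace of $\mathbf R^m$. For positive weights $r$, put $R=\mathrm{diag}(r)$ and $\|x\|_r^2=\sum_e r_ex_e^2$. The *weighted projection* $\mathrm{Proj}^r_{\mathcal S}(z)$ is the point $w\in\mathcal S$ closest to $z$ in this norm. It is characterized by $R(z-w)\perp\mathcal L$.

When $\mathcal S=\{f:B^Tf=d\}$, we have

$$\mathrm{Proj}^r_{\mathcal S}(z)=z-R^{-1}B(B^TR^{-1}B)^+(B^Tz-d).$$

This reroutes the excess of $z$ by an electrical flow with resistances $r$.

**THEOREM 1 (PENG–SPIELMAN [PS14]).** *Let $M$ be an $n\times n$ symmetric diagonally dominant matrix with $m$ nonzeros, whose nonzero eigenvalues have ratio at most $\kappa$. A consistent system $Mp=d$ can be solved to relative error $\delta$ in the $M$-norm, with high probability, in work $m\cdot\mathrm{polylog}(n\kappa/\delta)$ and depth $\mathrm{polylog}(n\kappa/\delta)$.*

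### 2.3 Halpern's Iteration

A map $\mathcal T$ is *nonexpansive* if $\|\mathcal Tu-\mathcal Tu'\|\le\|u-u'\|$ for all $u,u'$.

**THEOREM 2 (LIEDER [Lie21]).** *Let $\mathcal T$ be a nonexpansive map of a Hilbert space with a fixed point $u^*$, and let*

$$u_{j+1}=\tfrac1{j+2}\,u_0+\tfrac{j+1}{j+2}\,\mathcal Tu_j. \tag{1}$$

*Then $\|u_j-\mathcal Tu_j\|\le 2\|u_0-u^*\|/(j+1)$ for all $j$.*

By induction, the iterates also satisfy $\|u_j-u^*\|\le\|u_0-u^*\|$.

## 3. THE RESCALING ALGORITHM

In this section we present the routine behind all of our upper bounds. Each coordinate has a *law*, which is a continuous increasing function $g_e:\mathbf R\to\mathbf R$. We write $g(x)=(g_e(x_e))_e$. An *equilibrium* is a point $x^*$ with

$$x^*\in\mathcal S,\qquad g(x^*)\perp\mathcal L .$$

Equivalently, $x^*$ minimizes over $\mathcal S$ the separable convex function with gradient $g$. In our applications this function is strongly convex on $\mathcal S$, so $x^*$ exists and is unique. We measure the error of a point $x$, which need not lie in $\mathcal S$, by

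$$J(x)=\langle x-x^*,\,g(x)-g(x^*)\rangle .$$

Call a law $g_e$ *$K$-tame* on a closed interval $I$, with *resistance function* $r_e:I\to\mathbf R_{>0}$, if $K\ge1$ and

$$\frac{r_e(a)}K\le\frac{g_e(a)-g_e(a')}{a-a'}\le K\,r_e(a)\qquad\text{for all distinct }a,a'\in I. \tag{2}$$

The interval may be all of $\mathbf R$.

For example, the secants of $-1/a$ have slopes $1/(aa')$. So this law is $\sqrt k$-tame on $[l,kl]$ for any $l>0$, although its derivative varies there by a factor of $k^2$. The following rules are immediate from (2).

**FACT 1.** *Being $K$-tame is preserved by translation and positive scaling of either variable, by passing to the inverse function, and by sums and mixtures. In a sum, the resistance functions add.*

---

**Algorithm Rescale**

Input: subspace $\mathcal S$, laws $g_e$ that are $K$-tame on intervals $I_e$, starting point $x\in\prod_eI_e$, phase count $P$.

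Set $N=\lceil16K\rceil$. Repeat $P$ times:

1. Fix the weights $r=(r_e(x_e))_e$. For $u\in\mathbf R^m$, let $X(u)$ be the solution of the coordinatewise equation $X+R^{-1}g(X)=u$. Define
$$\mathcal Tu=(2\,\mathrm{Proj}^r_{\mathcal S}-\mathrm{Id})\,(2X(u)-u).$$
2. Run $N$ steps of (1), starting from $u_0=x+R^{-1}g(x)$.
3. Replace each $x_e$ by the point of $I_e$ nearest to $X(u_N)_e$.

Output $x$.

---

**THEOREM 3.** *Suppose there is an equilibrium $x^*\in\prod_eI_e$. Each phase of* Rescale *uses $O(K)$ projections, all with the same weights, and at least halves $J$.*

*If step 3 uses a point within distance $\eta$ of $u_N$ in the norm $\|\cdot\|_r$, the new error is at most $J(x)/2+2N\eta^2$.*

PROOF. All norms are $\|\cdot\|_r$ for the weights of the phase. Given $u$ and $u'$, let

$$a=X(u)-X(u'),\qquad d=g(X(u))-g(X(u')).$$

Then $u-u'=a+R^{-1}d$. The images of $u$ and $u'$ under $2X-\mathrm{Id}$ differ by $a-R^{-1}d$. Reflection in $\mathcal S$ is an isometry, so

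$$\|u-u'\|^2-\|\mathcal Tu-\mathcal Tu'\|^2=4\langle a,d\rangle\ge0. \tag{3}$$

Hence $\mathcal T$ is nonexpansive.

Let $u^*=x^*+R^{-1}g(x^*)$, so that $X(u^*)=x^*$. Since $g(x^*)\perp\mathcal L$, the projection of $x^*-R^{-1}g(x^*)$ onto $\mathcal S$ is $x^*$. Therefore $\mathcal Tu^*=u^*$. Taking $u'=u^*$ in (3) gives

$$4J(X(u))=\|u-u^*\|^2-\|\mathcal Tu-u^*\|^2\le2\,\|u-u^*\|\,\|u-\mathcal Tu\|. \tag{4}$$

Next we bound the initial distance $D=\|u_0-u^*\|$. Now let $a=x-x^*$ and $d=g(x)-g(x^*)$. The weights were chosen at $x$, so (2) shows that both $r_ea_e^2$ and $d_e^2/r_e$ are at most $Ka_ed_e$. Thus

$$D^2=\sum_e\left(r_ea_e^2+2a_ed_e+d_e^2/r_e\right)\le4K\,J(x). \tag{5}$$

Let $\tilde u$ be within $\eta$ of $u_N$. By Theorem 2 and nonexpansiveness,

$$\|\tilde u-u^*\|\le D+\eta,\qquad \|\tilde u-\mathcal T\tilde u\|\le2D/N+2\eta .$$

By (4) and (5),

$$J(X(\tilde u))\le\frac{(D+N\eta)^2}N\le\frac{8K}N\,J(x)+2N\eta^2\le\frac{J(x)}2+2N\eta^2 .$$

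Finally, step 3 moves each coordinate toward $x^*_e$ without passing it. This cannot increase $J$. □

**REMARK 1 (PRECISION).** Since $\mathcal T$ is nonexpansive, the errors of the $N$ steps at worst add up. Solving the scalar equation for $X(u)$ by bisection amounts to evaluating $X$ exactly at a nearby point.

In all of our graph applications the following quantities are at most $\exp(\mathrm{polylog}\,n)$: the weights and their reciprocals, the Lipschitz constants of the laws, and the entries of $b$, $x^*$, $g(x^*)$ and the starting point. By (5) the iterates obey a bound of the same form.

Theorem 1 and bisection therefore achieve any $\eta=1/\mathrm{poly}(n)$ with work $\tilde O(m)$ and depth $\tilde O(1)$ per step. After $P$ phases the error is at most $2^{-P}$ times its initial value, plus $4N\eta^2$.

## 4. THE OVERFLOW ALGORITHM

We now choose a law which enforces the capacities and is as tame as we need. For $0<\mu\le1$ define

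$$\sigma(a)=\mu+(1-|a|)_+,\qquad \omega(a)=\frac{\mu a}{\sigma(a)} .$$

The function $\omega$ is odd and increasing. It satisfies $|\omega(a)|\le|a|$, with equality when $|a|\ge1$. It describes a resistor that is cheap to use until it is nearly saturated. From the definition,

$$|\omega(a)|\,(1-|a|)\le\mu . \tag{6}$$

**LEMMA 1.** *(i) Every secant of $\omega$ through $a$ has slope in $[\mu/(2\sigma(a)),\,2/\sigma(a)]$. Hence $\omega$ is $2/\sqrt\mu$-tame on $\mathbf R$ with resistance function $\sqrt\mu/\sigma$, and all its secant slopes lie in $[\mu/4,\,2/\mu]$.*

*(ii) If $|z|\le1$, then $\omega(a)(a-z)\ge(|a|-1)_+-\mu z^2$ for all $a$.*

PROOF. By symmetry assume $a\ge0$.

(i) Call the stated interval $\Sigma$. It contains $1$, because $\mu\le\sigma(a)\le2$. For $a,a'\in[0,1]$ the secant slope is

$$\frac{\mu(1+\mu)}{\sigma(a)\,\sigma(a')} .$$

This lies in $\Sigma$, because $\mu\le\sigma(a')\le1+\mu$.

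For general $a,a'\ge0$, split the segment between them at $1$. The slope is $1$ on the part above $1$, and $\sigma(\min(a,1))=\sigma(a)$. So the secant slope is an average of numbers in $\Sigma$.

For $a'<0$, the slope is the average of $\mu/\sigma(a)$ and $\mu/\sigma(a')$ with weights $a$ and $|a'|$. It is therefore at most $1$. If $|a'|\ge a$, both terms are at least $\mu/\sigma(a)$. Otherwise the first term has at least half of the weight.

(ii) For $a\ge1$ we have $a(a-z)\ge a-1$. For $a<1$ the left side can be negative only if $a<z$. In that case $z-a\le z(1-a)\le z\sigma(a)$, so $\omega(a)(z-a)\le\mu az\le\mu z^2$. □

---

**Algorithm Overflow**

Input: subspace $\mathcal S$, capacities $c$, error $0<\epsilon\le1/2$.

1. Set $\mu=\epsilon/2$ and $g_e(a)=\omega(a/c_e)$.
2. Run Rescale from $x=0$ for $P=\lceil2\log_2(8/\mu^2)\rceil$ phases, with $I_e=\mathbf R$, $K=2/\sqrt\mu$ and
$$r_e(a)=\frac{\sqrt\mu}{\mu c_e+(c_e-|a|)_+}.$$
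3. Output $\hat x=\mathrm{Proj}^{1/c}_{\mathcal S}(x)$.

---

**THEOREM 4.** Overflow *uses $O(\epsilon^{-1/2}\log(1/\epsilon))$ projections, with $O(\log(1/\epsilon))$ different weight vectors. It outputs $\hat x\in\mathcal S$ such that, for every feasible $z\in\mathcal S$,*

$$\mathsf{over}(\hat x)\le\epsilon\,\mathcal E(z)\le\epsilon W .$$

PROOF. Let $y=g(x^*)$. Since $y\perp x^*-z$, Lemma 1(ii) gives

$$0=\sum_ec_e\,\omega\!\left(\frac{x_e^*}{c_e}\right)\frac{x^*_e-z_e}{c_e}\ \ge\ \mathsf{over}(x^*)-\mu\,\mathcal E(z).$$

It remains to show that $\hat x$ is close to $x^*$. From $|\omega(a)|\le|a|$ we get $\sum_ec_ey_e^2\le\langle y,x^*\rangle=J(0)$. Hence

$$J(0)=\langle y,z\rangle\le\sqrt{J(0)\,\mathcal E(z)},$$

and so $J(0)\le\mathcal E(z)$.

Lemma 1(i) gives $\mathcal E(x-x^*)\le4J(x)/\mu$ for every $x$. Step 3 does not increase this distance. With $Z=\sqrt{\mathcal E(z)/\mu}$, Theorem 3 yields

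$$\sqrt{\mathcal E(\hat x-x^*)}\le2^{1-P/2}Z,\qquad\sqrt{\mathcal E(x^*)}\le2Z,\qquad\sqrt{\mathcal E(\hat x)}\le4Z .$$

Wherever $\hat x$ overflows we have $|\hat x_e|/c_e\ge1$. Therefore

$$\mathsf{over}(\hat x)\le\mathsf{over}(x^*)+\sum_e|\hat x_e-x_e^*|\,\frac{|\hat x_e|}{c_e}\le\mu\,\mathcal E(z)+8\cdot2^{-P/2}Z^2\le\epsilon\,\mathcal E(z).\qquad\square$$

**REMARK 2.** With unit capacities, $T$ steps of [LRS13] bound the sum of the *squares* of the overflows by $O(\|z\|_2^2/T^2)$. Theorem 4 gives the same bound, up to logarithms, for the sum of the overflows themselves.

The inverse of $\omega$ is a smoothed sign function. Taking mixtures of it extends the result to general objectives. In the next theorem we count projections only, and regard computations with the one-dimensional functions $h_e$ as free.

**THEOREM 5.** *Let $H(x)=\sum_ec_eh_e(x_e)$, where each $h_e:\mathbf R\to\mathbf R$ is convex and $1$-Lipschitz, and let $0<\epsilon\le1/2$. With $O(\epsilon^{-1/2}\log(1/\epsilon))$ weighted projections one can find $\hat x\in\mathcal S$ such that*

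$$H(\hat x)\le H(z)+\epsilon W\qquad\text{for all }z\in\mathcal S\cap[-1,1]^m .$$

PROOF. Redefine $h_e$ to have slope $-1$ to the left of $-1$ and slope $1$ to the right of $1$. This preserves convexity, leaves $H(z)$ unchanged, and can only increase $H(\hat x)$. Up to an additive constant we now have $h_e(a)=\int|a-\tau|\,d\nu_e(\tau)$, where $\nu_e=h_e''/2$ is a probability measure on $[-1,1]$.

Let $\mu=\epsilon/3$ and $\gamma=\omega^{-1}$. For $|a'|\le1$ we claim

$$\gamma(a)(a-a')\ge|a|-|a'|-\mu .$$

For $|a|\le1$ this follows from (6) and $|\gamma(a)|\le1$. For $|a|\ge1$ it follows from $\gamma(a)=a$.

Use the laws

$$g_e(a)=c_e\int\gamma\!\left(\frac{a-\tau}2\right)d\nu_e(\tau).$$

By Fact 1 they are $2/\sqrt\mu$-tame on $\mathbf R$. The claim, with $a'=(z_e-\tau)/2$, gives

$$g_e(a)(a-z_e)\ge c_e\,(h_e(a)-h_e(z_e)-2\mu).$$

Summing at the equilibrium shows that $H(x^*)\le H(z)+2\mu W$.

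The secant slopes of $g_e/c_e$ lie in $[\mu/4,2/\mu]$, and $|g_e(z_e)|\le c_e$. Hence

$$\tfrac\mu4\|z-x^*\|_c^2\le J(z)=\langle g(z),z-x^*\rangle\le\sqrt W\,\|z-x^*\|_c .$$

It follows that $\|x^*\|_c\le5\sqrt W/\mu$ and $J(0)\le50W/\mu^3$. Run Rescale from $0$ for $O(\log(1/\mu))$ phases, and project with weights $c$. The result $\hat x$ satisfies $\|\hat x-x^*\|_c\le\mu\sqrt W$, so $H(\hat x)\le H(x^*)+\mu W$. □

## 5. THE FLOW AND CUT ALGORITHM

In an undirected graph, one equilibrium supplies a flow, a cut and a blocking flow. We hold $s$ and $t$ at potentials $1$ and $0$ and let the flow value vary. The maximum principle then prevents any overflow, so none has to be drained.

Let $\mathcal F$ be the linear space of $st$-flows of all values. A projection onto $\mathcal F$ is an electrical flow computation in the graph with $s$ and $t$ identified.

---

**Algorithm FlowCut**

Input: undirected graph, terminals $s,t$, parameter $0<\mu\le1$.

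1. Run Rescale on $\mathcal F$ from $x=0$ for $O(\log n)$ phases. Use the laws $g_e(a)=\omega(a/c_e)-(B\chi_s)_e$ and the resistance functions of Overflow.
2. Send the excess of $x$ at the nonterminal vertices to $t$ along a spanning tree. Scale the result down, if needed, to make it feasible. Output this flow $f$.
3. Obtain vertex potentials by summing $\omega(x_e/c_e)$ along the tree. Output the best sweep cut $S$ separating $s$ from $t$.

---

**THEOREM 6.** FlowCut *uses $O(\mu^{-1/2}\log n)$ electrical flows, work $\tilde O(m\mu^{-1/2})$ and depth $\tilde O(\mu^{-1/2})$. It outputs a feasible $st$-flow $f$ and an $st$-cut $S$ such that:*

1. *$\mathsf{val}(f)\ge F-2\mu\,\mathcal E(z)$ for every maximum flow $z$;*
2. *$c(\partial S)\le\mathsf{val}(f)+2\mu W$;*
3. *every $st$-path with at most $k$ edges has an edge with $|f_e|>(1-2\mu k)c_e$;*
4. *$\mathsf{val}(f)\ge\left(1-5\mu\log_2(2W)/\Phi\right)F$.*

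PROOF. We first study the exact equilibrium $f^*$. Since $\mathcal F^\perp=\{Bp:p_s=p_t=0\}$, there are potentials $p$ with

$$p_s=1,\qquad p_t=0,\qquad\omega(f_e^*/c_e)=(Bp)_e .$$

So an edge whose ends have different potentials carries positive flow toward the lower one. If $\max p>1$, the set of maximizers would contain no terminal and yet have positive outflow. Thus $p\le1$, and likewise $p\ge0$. It follows that $|(Bp)_e|\le1$, so $f^*$ is feasible.

Every $st$-flow $z$ satisfies $\langle Bp,z\rangle=\mathsf{val}(z)$. For a maximum flow $z$, Lemma 1(ii) gives

$$\mathsf{val}(f^*)-F=\langle Bp,f^*-z\rangle\ge-\mu\,\mathcal E(z).$$

Inequality (6) reads

$$|(Bp)_e|\,(c_e-|f_e^*|)\le\mu c_e . \tag{7}$$

Let $S_\theta=\{v:p_v>\theta\}$. For uniform $\theta\in[0,1)$, the expected capacity of $\partial S_\theta$ is $\sum_ec_e|(Bp)_e|$. By (7) this is at most $\mathsf{val}(f^*)+\mu W$.

A path with at most $k$ edges has an edge with $|(Bp)_e|\ge1/k$. By (7), that edge has $|f^*_e|\ge(1-\mu k)c_e$.

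For the last item write $\mathsf{val}(f^*)=(1-\lambda)F$ and suppose $\lambda>0$. Exchanging the terminals if necessary, assume $\mathrm{vol}(S_{1/2})\le W$. For $\theta\in[1/2,1)$, all flow across $\partial S_\theta$ goes outward. Hence

$$\sum_{e\in\partial S_\theta}(c_e-|f^*_e|)=c(\partial S_\theta)-\mathsf{val}(f^*)\ge\lambda\,c(\partial S_\theta)\ge\lambda\Phi\,\mathrm{vol}(S_\theta).$$

Integrate this over $[\theta,1)$. Only edges touching $S_\theta$ contribute to the left side, so (7) gives

$$\lambda\Phi\int_\theta^1\mathrm{vol}(S_{\theta'})\,d\theta'\le\mu\,\mathrm{vol}(S_\theta).$$

Thus the volume at least halves whenever $\theta$ grows by $2\mu/(\lambda\Phi)$ and stays below $1$. It starts at most $W$ and remains at least $1$. Therefore $\log_2(2W)\cdot2\mu/(\lambda\Phi)\ge1/2$, which says that $\lambda\le4\mu\log_2(2W)/\Phi$.

Finally, $J(0)=\mathsf{val}(f^*)\le W$. By Theorem 3, Lemma 1(i) and Remark 1, step 1 finds $f^*$ to within any prescribed inverse polynomial in each coordinate. Steps 2 and 3 magnify this error only polynomially. The slack in the stated constants absorbs it, since $\mathcal E(z)\ge F^2/W\ge1/W$. Spanning trees, tree sums and sweeps take work $\tilde O(m)$ and depth $\tilde O(1)$. □

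The three bounds in the introduction follow by taking $\mu=\epsilon F/(2W)$, $\mu=\delta/(2k)$ and $\mu=\epsilon\Phi/(5\log_2(2W))$, respectively. If $F$ is unknown, we halve $\mu$ until the flow and the cut agree to within the desired factor.

**REMARK 3.** Since $\mathcal E(z)\le\|z\|_1$, the first item lets us replace $W/F$ in the flow bound by $\|z\|_1/F$. This is the average length of a flow path in $z$.

## 6. THE EXACT FLOW ALGORITHM

Theorem 4 does not rely on scaling a flow down. It therefore also applies to directed graphs, where a negative flow on an arc is one more kind of overflow.

We use the following rounding result [KP15]. Given a fractional circulation and linear costs, one can round each entry up or down in time $O(m\log n)$ to obtain an integral circulation of no greater cost.

**THEOREM 7.** *A maximum flow in a directed unit capacity graph can be found with $\tilde O(m^{1/3})$ electrical flows and augmenting path searches, in total time $\tilde O(m^{4/3})$.*

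PROOF. By binary search, it suffices to find a flow of a given integer value $F$ when one exists. Run Overflow with $\epsilon=\frac12m^{-2/3}$, all $c_e=1/2$, and

$$\mathcal S=\{f-\tfrac12\mathbf 1:\ B^Tf=F(\chi_s-\chi_t)\}.$$

Repair the solver's error along a spanning tree. We obtain an $st$-flow $f$ of value $F$ whose total violation of the constraints $0\le f_e\le1$ is at most $m^{1/3}$. If the violation is larger, reject $F$.

The violation on each arc is linear between consecutive integers. After adding a return arc, we can thus round $f$ to an integral flow of value $F$ with no greater total violation.

This flow has $\ell_1$ norm $O(m)$. In linear time we decompose it into cycles and $F$ unit paths, all following the signs of its entries. Discard the cycles, all paths that use an arc backward, and all but one of the paths through each overfull arc. At most $m^{1/3}$ paths are lost, and the rest form a feasible flow. At most $m^{1/3}$ augmenting path searches now either restore the value $F$ or show that it is impossible. □

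## 7. THE DENSEST SUBGRAPH ALGORITHM

The *density* of a vertex set $S$ is $c(E(S))/|S|$, and $\rho^*$ denotes the largest density. The densest set may be tiny, so a bound on total overflow does not locate it. High degrees cause a second problem, since small errors on many edges can add up at one vertex.

We handle both problems with a law that has exponential tails:

$$\psi(y)=\frac{\sinh y}{\mu+|\sinh y|}.$$

This law is tame only on short intervals. We will follow a sequence of equilibria, each of which confines the next to such intervals.

**LEMMA 2.** *On every interval of length $O(1)$, the law $\psi$ is $O(\mu^{-1/2})$-tame.*

PROOF. If the interval misses $[-1,1]$, then $\psi'(y)=\Theta(\mu e^{-|y|})$ on it, so $\psi$ is $O(1)$-tame there.

Otherwise $\sinh$ has slopes $\Theta(1)$ on the interval and maps it into $[-A,A]$ for a constant $A\ge1$. On $[-1,1]$ the inverse of $\omega$ is $(1+\mu)y/(\mu+|y|)$. So on $[-A,A]$ the function $w/(\mu+|w|)$ is a scaled copy of this inverse, with parameter $\mu/A$. It is $O(\mu^{-1/2})$-tame by Lemma 1 and Fact 1. Composing with $\sinh$ changes secant slopes by constant factors only. □

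Given potentials $p$, split the weight of each edge between its ends so that vertex $v$ receives the *load*

$$\ell_v(p)=\sum_{u\sim v}c_{uv}\,\frac{1-\psi(p_v-p_u)}2 .$$

The loads in any set $S$ sum to at least $c(E(S))$. Hence $\rho^*\le\max_v\ell_v(p)$ for every $p$. Put

$$\Lambda=1+\ln(3W),\qquad L=\lfloor\log_2n\rfloor+1,\qquad Q=\lceil2\Lambda L\rceil,\qquad\mu=\frac\epsilon{Q+8}.$$

From $1-\psi(y)\le\mu/\sinh y$ we have

$$y\,(1-\psi(y))\le\mu\ \text{ for }y\ge0,\qquad1-\psi(y)\le\mu/W\ \text{ for }y\ge\Lambda-1. \tag{8}$$

We start with the parallel peeling of [BKV12]. In each round, delete every vertex whose remaining weighted degree is at most four times the remaining density. More than half of the remaining vertices go in each round, so there are at most $L$ rounds. Number them from $0$.

Let $\rho_0\ge1/2$ be the largest density seen, and let $\tau_v$ be $\Lambda$ times the round in which $v$ is deleted. Edges from $v$ to vertices deleted in the same or a later round have total weight at most $4\rho_0$. By (8), its other edges add at most $\mu/2$ to its load. Thus

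$$0\le\ell_v(\tau)\le5\rho_0,\qquad\rho_0\le\rho^*\le5\rho_0 . \tag{9}$$

---

**Algorithm DensityTest**

Input: graph, offsets $\tau$, target $D\in[\rho_0,5\rho_0]$, error $\epsilon$.

1. For $j=0,1,\dots,Q$ in turn, use Rescale to solve
$$\ell_v(p)=D\,\zeta_j(p_v-\tau_v)\ \text{ for all }v,\qquad\text{where }\ \zeta_j(a)=\psi(a)+\mu a+(a-j)_+ . \tag{10}$$
Solve the last system so that each equation holds to within $\mu D$, and call the result $p$.
2. If $\max_vp_v\le Q$, output the loads $\ell(p)$. Otherwise output the densest set of the form $\{v:p_v\ge\theta\}$.

---

**THEOREM 8.** *For $0<\epsilon\le1/2$,* DensityTest *outputs either loads that are all at most $(1+\epsilon)D$, or a set of density at least $(1-\epsilon)D$. Consequently, a set of density at least $(1-\epsilon)\rho^*$ can be found in work $\tilde O(m\epsilon^{-1/2})$ and depth $\tilde O(\epsilon^{-1/2})$.*

PROOF. System (10) describes an equilibrium on the subspace $\{(Bp,p):p\in\mathbf R^n\}$. The law of edge $e$ is $c_e\psi(a)/2$. The law of vertex $v$ is $D\zeta_j(a-\tau_v)-\mathrm{vol}(\{v\})/2$. The term $\mu a$ gives strong convexity, so there is a unique solution $p^{(j)}$. A projection requires one solve in a Laplacian plus a positive diagonal matrix.

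*Locating the solutions.* Suppose $\ell_v(p')\le D\zeta_j(p'_v-\tau_v)$ for all $v$. We claim that $p^{(j)}\le p'$. Otherwise $p^{(j)}-p'$ has a positive maximum at some $v$, and then

$$\ell_v(p^{(j)})\le\ell_v(p')\le D\zeta_j(p'_v-\tau_v)<D\zeta_j(p_v^{(j)}-\tau_v),$$

contradicting (10). The same statement holds with all inequalities reversed.

Loads do not change when a constant is added to $p$. We also have $\zeta_0(0)=0$, $\zeta_0(5)\ge5$ and $\zeta_{j+1}(a)\le\zeta_j(a)\le\zeta_{j+1}(a+1)$. Together with (9), these facts give

$$\tau\le p^{(0)}\le\tau+5,\qquad p^{(j)}\le p^{(j+1)}\le p^{(j)}+1 .$$

*Running time.* So $\tau$, or an approximation of the previous solution to within $1$, confines every vertex and edge coordinate to a known interval of length $O(1)$. All laws are $O(\mu^{-1/2})$-tame on these intervals. This follows from Lemma 2 and Fact 1, because $\mu a+(a-j)_+$ has slopes in $[\mu,2]$.

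The initial error $J$ is $\mathrm{poly}(n)$. Moreover $J\ge\mu D\|p-p^{(j)}\|_2^2$, where $p$ is read from the vertex coordinates. Thus $O(\log n)$ phases solve each system to any inverse polynomial accuracy. All potentials are $O(\log^2n)$, so Remark 1 applies. There are $Q+1=O(\log^2n)$ systems, and the total is $\tilde O(\epsilon^{-1/2})$ solves.

*The output.* If $\max_vp_v\le Q$, every load is at most $(1+\mu Q+\mu)D\le(1+\epsilon)D$.

Otherwise the sets $S_i=\{v:p_v\ge Q-i\Lambda\}$ are nonempty for $0\le i\le L$. Since $2^L>n$, some $i<L$ has $|S_{i+1}|\le2|S_i|$. Every $v\in S_L$ has $p_v-\tau_v\ge\Lambda$, and hence load at least $(1-2\mu)D$.

Choose $\theta$ uniformly from $[Q-i\Lambda-1,\,Q-i\Lambda]$ and let $S=\{v:p_v\ge\theta\}$. Then $S_i\subseteq S\subseteq S_{i+1}$. We bound the load that $S$ receives from $\partial S$ in two parts.

An edge inside $S_{i+1}$ is cut with probability at most $|(Bp)_e|$. By (8) and (9), the expected contribution of these edges is at most

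$$\tfrac\mu2\,c(E(S_{i+1}))\le\mu\rho^*|S_i|\le5\mu D|S_i| .$$

Every other edge of $\partial S$ has potential difference at least $\Lambda-1$. These edges contribute at most $\mu/2\le\mu D$ in total. So for some $\theta$,

$$c(E(S))\ge(1-2\mu)D|S|-6\mu D|S|\ge(1-\epsilon)D|S| .$$

*The search.* Peeling supplies a set of density $\rho_0$ and loads at most $5\rho_0$. Bisection with $O(\log(1/\epsilon))$ tests finds $D_1\le D_2\le(1+\epsilon)D_1$, together with a set of density at least $(1-\epsilon)D_1$ and loads at most $(1+\epsilon)D_2$. The set has density at least $(1-3\epsilon)\rho^*$. Replace $\epsilon$ by $\epsilon/3$. □

## 8. THE LOWER BOUNDS

In this section all capacities are $1$. An algorithm is given $b$, and is promised that $\mathcal S=b+\mathcal L$ meets the cube. It learns about $\mathcal L$ only by choosing a vector $z$ and positive weights $r$, and receiving $\mathrm{Proj}^r_{\mathcal L}(z)$. This is equivalent to projecting onto $\mathcal S$. Computation between queries is unlimited, and the output must be a point of $\mathcal S$.

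**THEOREM 9.** *There is a constant $C$ with the following property. Let $T\ge1$ and $m\ge CT^4$. For every deterministic algorithm making at most $T$ queries, there is an instance on which its output has overflow at least $m/(CT^2)$. If all its queries use unit weights, there is an instance on which the overflow is at least $m/(CT)$.*

The adversary maintains subspaces $\mathcal A,\mathcal B$, initially zero, and vectors $x,y$, such that

$$\mathcal A\perp\mathcal B,\qquad x\perp\mathcal B,\qquad y\perp\mathcal A. \tag{11}$$

Its answers will be correct for every $\mathcal L$ with $\mathcal A\subseteq\mathcal L\subseteq\mathcal B^\perp$. The vector $x$ keeps a feasible instance available. The vector $y$ certifies that every point of $b+\mathcal A$ overflows. The next lemma answers one query by moving both.

**LEMMA 3.** *Consider a state satisfying (11) and a query $(r,z)$. Suppose that $\alpha,\beta$ have disjoint supports, that*

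$$R\alpha,\ \beta\ \perp\ \mathrm{span}(\mathcal A,x,z),\qquad\alpha,\ R^{-1}\beta\ \perp\ \mathrm{span}(\mathcal B,y), \tag{12}$$

*and that $\|\alpha\|_r\|\beta\|_{1/r}\ge2\langle x,y\rangle>0$. Then the query can be answered by adding at most one dimension to each of $\mathcal A$ and $\mathcal B$, so that (11) holds for $x'=x+\theta\alpha$ and $y'=y+\beta$ with some $\theta\in(0,1]$. Moreover $\langle x',y'\rangle=\langle x,y\rangle$.*

PROOF. Set

$$\lambda=\frac{\langle x,y\rangle}{\|\alpha\|_r\|\beta\|_{1/r}},\qquad\nu=\frac{\langle x,y\rangle}{\|\beta\|_{1/r}^2},\qquad v=x+\lambda\alpha-\nu R^{-1}\beta .$$

Let $\mathcal A'=\mathcal A+\mathbf Rv$. Answer with $w=\mathrm{Proj}^r_{\mathcal A'}(z)$, and put $u=R(z-w)$ and $\mathcal B'=\mathcal B+\mathbf Ru$.

We have $v\perp\mathcal B$ by (11) and (12), and $u\perp\mathcal A'$ by the definition of $w$. So $\mathcal A'\perp\mathcal B'$, and $w$ is the correct answer whenever $\mathcal A'\subseteq\mathcal L\subseteq\mathcal B'^\perp$.

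Next, $y'\perp\mathcal A$ and $\langle y',v\rangle=\langle x,y\rangle-\nu\|\beta\|^2_{1/r}=0$. Thus $y'\perp\mathcal A'$.

Write $w=w_0+av$ with $w_0\in\mathcal A$. By (12) and the disjointness of the supports,

$$\langle u,\alpha\rangle=-a\lambda\|\alpha\|_r^2,\qquad\langle u,R^{-1}\beta\rangle=a\nu\|\beta\|_{1/r}^2 .$$

Since $u\perp v$, it follows that

$$\langle u,x\rangle=a\lambda^2\|\alpha\|_r^2+a\nu^2\|\beta\|^2_{1/r}=2a\lambda^2\|\alpha\|_r^2 .$$

Take $\theta=2\lambda\le1$. Then $x'\perp u$, and hence $x'\perp\mathcal B'$. The last assertion holds because $\alpha\perp y$, $\beta\perp x$ and $\alpha\perp\beta$. □

PROOF OF THEOREM 9. Write the output as $b+o$. Treat $o$ as one more query, with unit weights, so that there are at most $N=T+1$ queries. We will answer them all while keeping $\xi=b+x$ in the cube and $y\ge0$.

At the end we take $\mathcal L=\mathcal A+\mathbf Rx$. This is a valid instance, consistent with all the answers. Since $o\in\mathcal L$, the last answer is $o$ itself. So $o\in\mathcal A$ and $o\perp y$, which gives

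$$\mathsf{over}(b+o)\ge\sum_e(-1-b_e-o_e)_+\ge\frac{\langle y,-\mathbf 1-b\rangle}{\|y\|_\infty}. \tag{13}$$

We choose each of $\alpha$ and $\beta$ from a box containing $0$, subject to (12) and one further orthogonality condition. These are at most $2N+2\le4N$ homogeneous equations. We take a vertex of the resulting polytope. All but at most $4N$ of its coordinates then lie at an end of their allowed range. Let $h=1/(8\sqrt N)$.

*Arbitrary weights.* Let $M=2^{16}N^2$ and assume $m\ge32N^2M$. Start with $b=-2\cdot\mathbf 1$, $x=2\cdot\mathbf 1$ and $y=\mathbf 1$. Then $\langle x,y\rangle=2m$ throughout.

Call a coordinate *active* if $|\xi_e|\le1/2$ and $y_e\le M$. Both perturbations will be supported on active coordinates and satisfy

$$|\alpha_e|\le h,\quad\alpha\perp\xi,\qquad\qquad-1/N\le\beta_e\le M,\quad\beta\perp\mathbf 1 .$$

Over $N$ steps these conditions ensure

$$\|\xi\|_\infty\le1,\qquad\|\xi\|_2^2\le Nh^2m=m/64,\qquad0\le y\le2M,\qquad\textstyle\sum_ey_e=m .$$

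In particular, at least $7m/8$ coordinates are always active.

Given a query, sort the active coordinates by weight. Support $\alpha$ on the heaviest $\lfloor m/3\rfloor$ of them and $\beta$ on the lightest $\lfloor m/3\rfloor$. Then $\|\alpha\|_r\|\beta\|_{1/r}\ge\|\alpha\|_2\|\beta\|_2$. Each vector has at least $m/4$ coordinates at an end of their range, so $\|\alpha\|_2^2\ge m/(256N)$.

If $k$ coordinates of $\beta$ equal $M$, then

$$0=\sum_e\beta_e\le M(k+4N)-\frac{m/4-k}N .$$

This gives $k\ge m/(8NM)-2N\ge m/(16NM)$, and so $\|\beta\|_2^2\ge Mm/(16N)$. Hence $\|\alpha\|_2\|\beta\|_2\ge4m$, and Lemma 3 applies. At the end, the right side of (13) is at least $m/(2M)$.

*Unit weights.* Split the coordinates into a set $E_2$ of size $\lfloor m/2\rfloor$ and its complement $E_1$. Let $\delta=1/(512N)$. Start with $b=x=y=0$ on $E_1$, and with $b=-1-\delta$, $x=\delta$, $y=1$ on $E_2$.

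Support $\alpha$ on $\{e\in E_1:|\xi_e|\le1/2\}$ and $\beta$ on $\{e\in E_2:|y_e-1|\le1/2\}$, and require

$$|\alpha_e|\le h,\quad\alpha\perp\xi,\qquad\qquad|\beta_e|\le h,\quad\beta\perp y-\mathbf 1 .$$

As before, $\xi$ stays in the cube, and at most $m/16$ coordinates of each half are excluded. Also $0\le y\le2$. Each vector again has at least $m/4$ coordinates of magnitude $h$. Thus

$$\|\alpha\|_2\|\beta\|_2\ge\frac m{256N}=2\delta m\ge2\langle x,y\rangle,$$

and Lemma 3 applies. At the end $\langle y,-\mathbf 1-b\rangle=\langle x,y\rangle=\delta\lfloor m/2\rfloor$, so the right side of (13) is $\Omega(m/N)$. □

## 9. DISCUSSION AND CONCLUSION

For deterministic algorithms on general subspaces of large dimension, the worst-case overflow after $T$ projections is now known. It is $\Theta(m/T)$ without reweighting. With reweighting it lies between $\Omega(m/T^2)$ and $O(m\log^2T/T^2)$. We do not know whether the logarithms are necessary. We have not proved the lower bounds for randomized algorithms, and the hard subspaces do not come from graphs.

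The main question left open is whether approximate undirected maximum flow has depth $\tilde O(\epsilon^{-1/2})$ and work $\tilde O(m\epsilon^{-1/2})$ on all graphs. Theorem 6 gives this when the average flow path length or the inverse conductance is polylogarithmic. In other graphs, the small resistance that $\omega$ places on each edge accumulates along long paths.

Section 7 suggests a way forward. There a law that is tame only locally was enough, because a maximum principle located each equilibrium in advance. A comparable way of locating the potential differences across the edges, perhaps derived from a congestion approximator, could remove the dependence on path length.
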